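# Global Contraction of Switched HVDC Transmission Systems: A Characterization of the Memoryless Switching Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-terminal high-voltage direct-current systems are studied on their switched model, without averaging. The model consists of ideal bridges and diodes in a linear passive circuit with arbitrary bounded sources, and sliding motions are admitted. Four results are proved. First, a memoryless switching law makes a bridge incrementally passive if and only if it is a *ratio law*, which selects the switch position by maximizing affine functions of the ratio between the AC currents and the DC voltage. Second, under ratio laws every strictly dissipative network is globally contracting, for all gains, references and switching frequencies. Its steady state is therefore unique, and periodic data cannot produce subharmonic or chaotic regimes. Third, for a three-phase bridge with one periodic current threshold per leg and small losses, every regular law that is not a ratio law has an unstable periodic regime under some periodic sources. Fourth, with balanced sinusoidal sources, unsaturated steady-state modulation and fast enough carriers, convergence takes place at an exponential rate that stays positive as the converter losses vanish.

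**Keywords:** multi-terminal HVDC systems; switched converters; pulse-width modulation; incremental passivity; contraction; performance limitations.

## 1. Introduction

A high-voltage direct-current (HVDC) grid is operated by opening and closing the switches of its converters. Each converter must do so from local measurements, with little knowledge of the network or of the power flow that will result. The basic question for the innermost control loop is thus which local switching rules keep the whole grid stable.

Zonetti, Ortega and Benchaib [1], building on [2], gave an answer for the *averaged* model. They proved that a decentralized PI passivity-based controller (PI-PBC) is globally stabilizing, provided that operation is balanced and synchronized and the references solve the power flow equations. They also found that the PI-PBC has a slow mode, whose rate is proportional to the converter losses. Later work has treated inaccurate references and saturation [3], modular multilevel converters [4], time discretization [5] and other passivity properties [6], always starting from averaged models.

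The switched closed loop can behave very differently. Feedback through a pulse-width modulator may cause period doubling, coexisting attractors and chaos, none of which need appear in the averaged equations [7]. Averaging theorems [8] require a switching frequency that is high relative to the gains and to the region considered. The Lyapunov-based switching laws of [9, 10] are global, but they are built around a known equilibrium.

The objective of this paper is to determine the memoryless switching laws that guarantee stability with none of these requirements. Its contributions are listed next.

**(C1)** All memoryless switching laws that make a bridge incrementally passive are identified. They are the *ratio laws* (3.2). No amount of resistive damping makes any other law contracting in the energy norm.

**(C2)** Under ratio laws with bounded offsets, the switched network is well posed in the sense of Filippov, and the energy distance between two trajectories never increases. If the circuit is strictly dissipative, all trajectories converge exponentially to one steady state. This needs no balance, no synchronization, no assignable references and no lower bound on the switching frequency.

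**(C3)** The ratio form is also necessary for stability under arbitrary sources. For a three-phase bridge with small losses and regular periodic current thresholds, every other law has an unstable periodic solution for some periodic sources.

**(C4)** If the carriers are fast enough and the averaged steady state is unsaturated and linearly stable, all switched trajectories converge at nearly the rate of the averaged linearization. For two-level HVDC systems with balanced sinusoidal sources, this rate is positive even for lossless converters. The slow mode of [1] is thus absent.

Section 2 introduces the model. Sections 3 to 6 establish (C1) to (C4), in that order, and Section 7 concludes.

**Notation.** The $k$-th unit vector is $e_k$, and $\mathbb 1$ is the vector of ones. The Euclidean norm is $|\cdot|$. The energy norm is $\|x\|:=(x^\top Mx)^{1/2}$, with $M$ defined below. Dots denote time derivatives, while primes label a second point or trajectory. The derivative with respect to the state is $D$.

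## 2. Energy-based Switched Model

### 2.1 Assumptions

A *bridge* is a set of switches that connects a capacitor, with voltage $v$, to $m$ branches, with currents $i\in\mathbb R^m$. Its position is a vector $s$ in a finite set $S\subset\mathbb R^m$. It applies the voltages $vs$ to the branches and injects the current $s^\top i$ into the capacitor. The following is assumed.

**(A1)** The switches are ideal, and their antiparallel diodes prevent $v$ from becoming negative.

**(A2)** The rest of the circuit is lumped, linear, time-invariant and passive.

**(A3)** The sources are bounded measurable functions of time.

### 2.2 Interconnected system

Let $x\in\mathbb R^N$ collect all capacitor voltages and inductor currents. Its first $n$ entries are the voltages $v_k$ of the $n$ bridges, and the currents of bridge $k$ are $i_k=B_kx$. The stored energy is $\frac12x^\top Mx$, with $M=\mathrm{bdiag}\{C_1,\dots,C_n,M_0\}=M^\top>0$. The circuit is described by

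$$
\begin{aligned}
M\dot x&=\Big[\mathcal J_0+\sum_{k=1}^n\mathcal J_k(s_k)-\mathcal R\Big]x+w(t)+\sum_{k=1}^n d_ke_k,\\
&v_k\ge0,\qquad d_k\ge0,\qquad v_kd_k=0,
\end{aligned}\tag{2.1}
$$

with the following definitions.

- $\mathcal J_0=-\mathcal J_0^\top$ is the fixed interconnection, and $\mathcal R=\mathcal R^\top\ge0$ is the dissipation.
- $\mathcal J_k(s):=e_ks^\top B_k-B_k^\top s\,e_k^\top$ is the interconnection created by bridge $k$.
- $w$ collects the sources, and $d_k$ is the diode current.

### 2.3 Two-level HVDC systems

Let $\Pi$ be the orthogonal projection of $\mathbb R^3$ onto the plane $\mathcal P:=\{i:\mathbb 1^\top i=0\}$. The system of [1], before averaging, is

$$
\begin{aligned}
L_k\tfrac{d}{dt}i_k&=-R_ki_k-v_k\Pi s_k+E_k(t),\\
C_k\dot v_k&=s_k^\top i_k-G_kv_k-(\mathcal Bi_\ell)_k+d_k,\\
L_\ell\tfrac{d}{dt}i_\ell&=-R_\ell i_\ell+\mathcal B^\top v .
\end{aligned}\tag{2.2}
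$$

Here $s_k\in\{0,1\}^3$, and the phase currents $i_k$ and AC voltages $E_k$ lie in $\mathcal P$. The line currents are $i_\ell$, the incidence matrix is $\mathcal B$, and $L_\ell,R_\ell$ are positive diagonal matrices. In orthonormal coordinates on $\mathcal P$, this has the form (2.1).

**Remark 2.1.** The model (2.1) also covers filters and lines with any number of $\pi$-sections. It covers modular multilevel converters as well: each submodule is a bridge with $S=\{0,1\}$ or $\{-1,0,1\}$, and $i$ is the arm current.

## 3. Incrementally Passive Switching Laws

Consider one bridge at a fixed time, in two conditions $(i,v,s)$ and $(i',v',s')$. The incremental power that it absorbs is

$$
\begin{aligned}
\Delta&:=(i-i')^\top(vs-v's')-(v-v')(s^\top i-s'^\top i')\\
&\;=(s-s')^\top(v'i-vi').
\end{aligned}\tag{3.1}
$$

The bridge is *incrementally passive* if $\Delta\ge0$ for all pairs of conditions allowed by its switching law. A *ratio law* is a rule of the form

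$$
s\in\arg\max_{\sigma\in S}\ \big[\sigma^\top i-v\,\varphi_\sigma\big].\tag{3.2}
$$

The real *offsets* $\varphi_\sigma$ may depend on time, but not on the state. For $v>0$ the maximizers depend on the measurements only through $i/v$.

**Lemma 3.1.** Let $v,v'\ge0$. Let $s$ and $s'$ be convex combinations of maximizers in (3.2) at $(i,v)$ and $(i',v')$, respectively. Then $\Delta\ge0$.

*Proof.* Let $\phi$ and $\phi'$ be the corresponding convex combinations of the offsets. Maximality gives

$$
(s-s')^\top i\ge v(\phi-\phi'),\qquad (s'-s)^\top i'\ge v'(\phi'-\phi).\tag{3.3}
$$

Multiply the first inequality by $v'$, the second by $v$, and add. ∎

**Proposition 3.2.** Let $s=U(i,v)$ be any map on $\mathbb R^m\times(0,\infty)$ with finite range $S\subset\mathbb R^m$. Write $z=(i,v)$. The following are equivalent.

(a) $\Delta(z,z')\ge0$ for all $z,z'$.

(b) For some $\gamma\ge0$, $\Delta(z,z')\ge-\gamma|z-z'|^2$ for all $z,z'$.

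(c) $U$ satisfies (3.2) for some offsets.

*Proof.* Lemma 3.1 shows that (c) implies (a), and (a) clearly implies (b).

*(b) implies (a).* Let $f(z):=(vU(z),-U(z)^\top i)$, so that $\Delta(z,z')=(z-z')^\top[f(z)-f(z')]$. For an integer $q\ge1$ and $0\le j\le q$, set

$$
\zeta:=z'-z,\qquad z_j:=z+\tfrac jq\zeta,\qquad a_j:=\zeta^\top f(z_j).
$$

Then $\Delta(z_j,z_l)=\frac{l-j}{q}(a_l-a_j)$. By (3.1), $a_j=a_l$ whenever $U(z_j)=U(z_l)$. By (b), $a_{j+1}-a_j\ge-\gamma|\zeta|^2/q$.

Starting from $j=0$, jump to the last index at which $U$ has its current value, advance by one, and repeat until $q$ is reached. No value of $U$ is revisited, so there are fewer than $|S|$ unit advances. Hence

$$
\Delta(z,z')=a_q-a_0\ge-|S|\gamma|\zeta|^2/q .
$$

Letting $q\to\infty$ gives (a).

*(a) implies (c).* The nonempty sets $\mathcal D_\sigma:=\{i/v:U(i,v)=\sigma\}$ cover $\mathbb R^m$. By (3.1),

$$
(\sigma-\sigma')^\top(\rho-\rho')\ge0\tag{3.4}
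$$

for $\rho\in\mathcal D_\sigma$ and $\rho'\in\mathcal D_{\sigma'}$. There are therefore numbers $\beta_{\sigma\sigma'}=-\beta_{\sigma'\sigma}$ such that $\mathcal D_\sigma$ lies in the polyhedron

$$
\Omega_\sigma:=\{\rho:(\sigma-\sigma')^\top\rho\ge\beta_{\sigma\sigma'}\text{ for all }\sigma'\ne\sigma\}.
$$

Inequality (3.4) remains true on $\Omega_\sigma\times\Omega_{\sigma'}$. Moreover, for $\sigma\neq\sigma'$, the set $\Omega_\sigma\cap\Omega_{\sigma'}$ lies in a hyperplane normal to $\sigma-\sigma'$.

Call $\Omega_\sigma$ a *cell* if it has nonempty interior. The cells cover $\mathbb R^m$, because their union is closed and dense. Consider the vector field equal to $\sigma$ inside each cell $\Omega_\sigma$. Its jump across every interface is normal to that interface, so the divergence theorem shows that its distributional curl is zero. It is thus the gradient of a Lipschitz function $F$, which is affine on each cell.

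Fix $\sigma\in S$, $\rho\in\mathcal D_\sigma$ and $\xi\in\mathbb R^m$. The function $t\mapsto F(\rho+t\xi)$, $t\ge0$, is piecewise affine. On a piece contained in the cell $\Omega_{\sigma'}$ its slope is $\sigma'^\top\xi$, which is at least $\sigma^\top\xi$ by (3.4). Hence $F(\rho+\xi)\ge F(\rho)+\sigma^\top\xi$. It follows that

$$
\varphi_\sigma:=\sup_{\rho'}\,[\sigma^\top\rho'-F(\rho')]
$$

is finite and is attained at every $\rho\in\mathcal D_\sigma$. For such $\rho$ and every $\sigma'\in S$,

$$
\sigma'^\top\rho-\varphi_{\sigma'}\le F(\rho)=\sigma^\top\rho-\varphi_\sigma .
$$

Multiplication by $v$ gives (3.2). ∎

**Remark 3.3.** For a single station with state $x=(i,v)$ and positive voltages, two trajectories satisfy

$$
\tfrac12\tfrac d{dt}\|x-x'\|^2=-\Delta-(x-x')^\top\mathcal R(x-x').
$$

If the right-hand side is bounded above by any multiple of $\|x-x'\|^2$ for all pairs of states, then (b) holds. Losses, however large, cannot compensate for a law that is not of the form (3.2). For a three-wire bridge the proposition is applied on $\mathcal P$, with $\Pi s$ in place of $s$.

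**Remark 3.4.** Two ingredients are known in other fields. Andersen and Ye [11] proved, for complementarity problems, that $(i,v)\mapsto(vU(i/v),-i^\top U(i/v))$ is monotone when $U$ is. The passage from (3.4) to (3.2) is a case of a theorem of Saks and Yu [12] in mechanism design. A proof was included for completeness.

## 4. Main Result: Global Contraction

### 4.1 Networks under ratio laws

Let every bridge follow (3.2), with its own offsets $\varphi_{k,\sigma}(t)$. A *solution* is a locally absolutely continuous $x$ that satisfies (2.1) almost everywhere, with each $s_k(t)$ in the convex hull of the maximizers. This is Filippov's convention, and it matters only during sliding.

**Proposition 4.1.** Consider (2.1) under ratio laws with bounded measurable offsets.

(i) From every initial time and every state with $v_k\ge0$ there is exactly one forward solution. It is defined for all later times.

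(ii) Any two solutions satisfy

$$
\tfrac12\tfrac d{dt}\|x-x'\|^2\le-(x-x')^\top\mathcal R(x-x').\tag{4.1}
$$

(iii) Suppose that $\mathcal R\ge\lambda M$ with $\lambda>0$. Then exactly one solution $x_s$ is bounded on the whole real line, and every solution satisfies

$$
\|x(t)-x_s(t)\|\le e^{-\lambda(t-t_0)}\|x(t_0)-x_s(t_0)\|,\qquad t\ge t_0 .
$$

If the sources and offsets are $T$-periodic, so is $x_s$.

*Proof.* Subtracting the equations of two solutions gives

$$
\tfrac12\tfrac d{dt}\|x-x'\|^2=-(x-x')^\top\mathcal R(x-x')-\sum_k\Delta_k-\sum_k(v_kd_k'+v_k'd_k).
$$

Lemma 3.1 then yields (4.1), and hence uniqueness.

For existence, put $a_{k,\sigma}:=\sigma^\top i_k-v_k\varphi_{k,\sigma}$. For $\varepsilon>0$, replace the switches and diodes by

$$
s_k=\sum_\sigma\pi_{k,\sigma}\,\sigma,\qquad
\pi_{k,\sigma}=\frac{e^{a_{k,\sigma}/\varepsilon}}{\sum_{\sigma'}e^{a_{k,\sigma'}/\varepsilon}},\qquad
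d_k=\frac{\max\{-v_k,0\}}{\varepsilon}.
$$

The resulting differential equation is locally Lipschitz in $x$ and measurable in $t$. Its solutions satisfy $\frac12\frac d{dt}\|x\|^2\le x^\top w$. They are therefore bounded on each compact interval, uniformly in $\varepsilon$.

On such an interval, $|C_k\dot v_k-d_k|\le K$ with $K$ independent of $\varepsilon$. This forces $v_k\ge-\varepsilon K$, and so $d_k\le K$ and $|v_kd_k|\le\varepsilon K^2$. In particular the solutions are uniformly Lipschitz. Since the entropy of $\pi_k$ is at most $\log|S_k|$, one also has

$$
\sum_\sigma\pi_{k,\sigma}a_{k,\sigma}\ge\max_\sigma a_{k,\sigma}-\varepsilon\log|S_k| .\tag{4.2}
$$

Along a sequence $\varepsilon\to0$, the states converge uniformly and $(\pi,d)$ converges weakly-$*$ in $L^\infty$. The equation, the products $v_kd_k$ and (4.2) are affine in $(\pi,d)$, so they all pass to the limit. The limit satisfies (2.1), and by (4.2) its weights are supported on the maximizers. This proves (i).

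Under the hypothesis of (iii), (4.1) shows that distances between solutions decay at rate $\lambda$. The ball of radius $\sup_t\|M^{-1}w(t)\|/\lambda$ about the origin is forward invariant. The solutions that start from $0$ at times $-j$, $j\in\mathbb N$, therefore form a Cauchy sequence on every compact interval. By (i) and (ii) their limit is a bounded solution $x_s$.

Two solutions bounded on $\mathbb R$ coincide, as is seen by letting $t_0\to-\infty$ in the decay estimate. For periodic data, $x_s(\cdot+T)$ is a bounded solution and so equals $x_s$. ∎

**Remark 4.2.** Practical modulators use hysteresis or sampling instead of sliding. Suppose that each bridge selects a position whose score in (3.2) is within $\eta$ of the maximum. Comparing with $x_s$, the first inequality in (3.3) loses $\eta$, so that $\Delta_k\ge-\eta\,v_{s,k}$. Under the hypothesis of (iii), every trajectory of such an implementation satisfies

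$$
\limsup_{t\to\infty}\|x(t)-x_s(t)\|^2\le\frac\eta\lambda\,\sup_t\sum_kv_{s,k}(t).
$$

### 4.2 Carrier implementation and relation with the PI-PBC

Let $S_k=\{0,1\}^{m_k}$, and index all the legs of the network by $p$. Write $i_p$ for the current of leg $p$ and $v_p$ for the voltage of its bridge. Choose a gain $\kappa_p>0$, a feedforward signal $b_p(t)$ and a carrier $c_p(t)$, and set

$$
s_p=\begin{cases}1&\text{if }\ \kappa_pi_p>[c_p(t)-b_p(t)]\,v_p,\\0&\text{if }\ \kappa_pi_p<[c_p(t)-b_p(t)]\,v_p.\end{cases}\tag{4.3}
$$

This is the ratio law with $\varphi_\sigma=\sum_p\sigma_p(c_p-b_p)/\kappa_p$, where the sum runs over the legs of the bridge. For $v_p>0$ it compares the carrier with the duty signal

$$
u_p(x,t):=b_p(t)+\kappa_p\,i_p/v_p .\tag{4.4}
$$

Given references $(i_p^\star,v_p^\star,u_p^\star)$, the choice $b_p=u_p^\star-\kappa_pi_p^\star/v_p^\star$ gives

$$
u_p=u_p^\star+\frac{\kappa_p}{v_p^\star v_p}\,y_p,\qquad y_p:=v_p^\star i_p-i_p^\star v_p .\tag{4.5}
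$$

The signal $y_p$ is the passive output of [1], written in phase coordinates. Thus (4.3) is the proportional part of the PI-PBC, with its gain divided by the measured DC voltage.

### 4.3 Other laws reported in the literature

Sanders and Verghese [9] observed that the incremental energy cannot increase when two trajectories share one switching signal. In (4.1) each trajectory generates its own signal by feedback.

The ratio $i/v$ appears in [6] as an integrated passive output of the averaged boost converter. Comparisons of a current with a voltage-scaled ramp are familiar from one-cycle and nonlinear-carrier control [13, 14]. No novelty is claimed for the comparator circuit itself.

Contraction tests for discontinuous systems are given in [15, 16]. They require the jump of the vector field to be suitably aligned with the normal to the switching surface. Proposition 3.2 solves this requirement for bridges in the energy norm, without assuming any regularity of the law. The deduction of a unique steady state from contraction is standard [15].

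## 5. Stability Limitations of the Other Comparator Laws

A law that fails to be incrementally passive might still be stable for all sources. This section excludes that possibility for threshold comparators. Consider one three-phase station,

$$
L\tfrac d{dt}i=-Ri-v\Pi s+E(t),\qquad C\dot v=s^\top i-Gv-i_{dc}(t),\tag{5.1}
$$

with the diode clamp at $v=0$. Let $s_p=1$ if $i_p>h_p(v,t)$ and $s_p=0$ if $i_p<h_p(v,t)$, for $p=1,2,3$. The thresholds are called *regular* if they are continuous on $(0,\infty)\times\mathbb R$, $T$-periodic in $t$, and $C^1$ except at finitely many instants per period.

**Proposition 5.1.** Fix $L,C>0$ and regular thresholds.

(i) Suppose that $h_p(v,t)=r_p(t)\,v$ for all $p$. Then, for all $R,G>0$ and all bounded sources, all solutions converge exponentially to one another.

(ii) Otherwise, there are an integer $q\ge1$ and $\varepsilon>0$ with the following property. For all $R,G\in[0,\varepsilon]$ there are continuous $qT$-periodic sources $E,i_{dc}$ for which (5.1) has an unstable $qT$-periodic solution. This solution has $v>0$ and finitely many switchings per period.

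*Proof.* Part (i) is a case of Proposition 4.1.

For (ii), note that the identity $h_p=v\,\partial_vh_p$ would make $h_p$ proportional to $v$. After relabeling the legs, there are therefore $v_0>0$ and a non-exceptional instant $t_0$ such that

$$
h_1(v_0,t_0)-v_0\,\partial_vh_1(v_0,t_0)\ne0 .\tag{5.2}
$$

Give the three-dimensional space $\mathcal P\times\mathbb R$ the energy inner product. The operators $A_sx:=(-v\Pi s/L,\ s^\top i/C)$ are then skew-adjoint. Put $g_p(x,t):=i_p-h_p(v,t)$, and take $R=G=0$ for now. The periodic solution is constructed first, and the sources are read off afterwards.

*Step 1: turning a closed curve into a solution.* Take a $C^1$, $qT$-periodic curve $x(t)$ with $v>0$. Suppose that the zeros of the functions $g_p(x(t),t)$ are simple, occur at non-exceptional instants, and are never simultaneous.

Near a zero $\theta$ of $g_p$, use as coordinates $g_p$, one other phase current, and $v$. These three scalar functions can be given arbitrary one-sided derivatives at $\theta$ by an arbitrarily small change on an arbitrarily short interval, keeping their values at $\theta$. Choose the left derivative $\gamma$ of $g_p$ with its original sign and with any modulus larger than $|Dg_p\,A_{e_p}x(\theta)|$. Impose also

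$$
\dot x(\theta^+)-\dot x(\theta^-)=\mathrm{sign}(\gamma)\,A_{e_p}x(\theta).\tag{5.3}
$$

The right derivative of $g_p$ then has the sign of $\gamma$. The change can therefore be made without altering the switching signal.

Do this at every zero. By (5.3), $\dot x-A_sx$ is continuous. It defines continuous periodic sources for which the curve is a solution with transversal switchings.

The period map is $C^1$ near this solution. Its derivative is the ordered product of the rotations $e^{\tau A_s}$ over the intervals between switchings, $\tau$ being the length of the interval, and of the saltation matrices [17]

$$
\Sigma=I+\frac1{|\gamma|}\,\big(A_{e_p}x(\theta)\big)\,Dg_p .\tag{5.4}
$$

*Step 2: the available switching sequences.* Take $r>2\max_{p,t}|h_p(v_0,t)|$, and consider the curves

$$
v=v_0,\qquad i_p=r\cos\big(\psi(t)-\tfrac{2\pi}3(p-1)\big).
$$

At $\psi=j\pi/3$ the switch position is a vector $s^j$ that does not depend on $t$. In particular $s^0=(1,0,0)$, $s^1=(1,1,0)$ and $s^3=(0,1,1)$.

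Between consecutive multiples of $\pi/3$, exactly one $g_p$ vanishes, at exactly one angle. This angle is $C^1$ in $t$ away from the exceptional instants. A fast passage of $\psi$ through the sector, avoiding those instants, thus produces a single simple zero. Consequently the curve may dwell on the vectors $s^j$ in any order and for any durations, with arbitrarily short transitions.

*Step 3: an expanding switching.* Let leg 1 switch at time $t_0$, at a point $x_0$ of this family. Fix an admissible $\gamma$ there, and call the matrix (5.4) $\Sigma_0$. The vector $A_{e_1}x_0$ is nonzero and orthogonal to $x_0$. By (5.2), $Dg_1\,x_0\neq0$. Hence

$$
\chi:=\|\Sigma_0x_0\|/\|x_0\|>1 .
$$

Choose a rotation $O$ such that $O\Sigma_0x_0=-\chi x_0$.

*Step 4: closing the curve.* The operators $A_{s^0}$ and $A_{s^1}$ generate rotations about two distinct axes. Thus $O$ is a finite product of factors $e^{\tau A_{s^0}}$ and $e^{\tau A_{s^1}}$ with $\tau\ge0$. Since $A_{s^3}=-A_{s^0}$, equal dwell times on $s^0$ and $s^3$ cancel. They can be appended to make the total duration a multiple $qT$ of $T$.

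Follow this sequence after the switching at $t_0$, and then return to $x_0$. Let the transition times tend to zero, and let $|\gamma|\to\infty$ at all switchings other than the one at $t_0$. The product in Step 1 tends to $O\Sigma_0$, whose spectral radius is at least $\chi$. Some curve of the family therefore has a multiplier outside the unit circle, and is unstable.

For small $R,G\ge0$, keep the same curve and add the loss terms to the sources. The matrices (5.4) are unchanged and the other factors vary continuously, so the instability persists. ∎

**Remark 5.2.** Suppose that the gain in (4.5) is replaced by a constant $k>0$, as in the proportional part of the PI-PBC, with periodic references and carriers. The threshold becomes

$$
h_p=\frac{i_p^\star}{v^\star}\,v+\frac{c_p-u_p^\star}{k\,v^\star},
$$

which falls under (ii). The division by the measured voltage is therefore needed for stability under all sources. This is a worst-case statement. The sources constructed above may be large, and no instability at nominal operation is asserted.

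## 6. Transient Performance

The rate $\lambda$ in Proposition 4.1 is set by the losses, as is the slow mode of the PI-PBC. It is zero for the benchmark of [1], where $G_k=0$. This section shows that the modulator supplies damping of its own. Only $\mathcal R\ge0$ is required from now on.

### 6.1 Global convergence with fast carriers

Consider (4.3) with bounded Lipschitz signals $b_p$. Let $c_p$ be a symmetric triangular wave between $0$ and $1$, of period $T_p$. The periods and phases are arbitrary, and in this section $T:=\max_pT_p$.

Write $M^{-1}[\mathcal J_0+\sum_k\mathcal J_k(s_k)-\mathcal R]=A_0+\sum_ps_pA_p$. Where no duty signal saturates, the averaged system is

$$
\dot x=f(x,t):=\Big[A_0+\sum_pu_p(x,t)A_p\Big]x+M^{-1}w(t).\tag{6.1}
$$

**Assumption 6.1.** System (6.1) has a solution $\bar x$, bounded on $\mathbb R$, along which the voltages $v_k$ are bounded away from zero and the duty signals stay in a compact subset of $(0,1)$. The transition matrix of the linearization along $\bar x$ satisfies $\|\Phi(t,t_0)\|\le K_0e^{-\bar\alpha(t-t_0)}$ for $t\ge t_0$, with $\bar\alpha>0$.

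**Proposition 6.2.** Let Assumption 6.1 hold, and let $0<\alpha<\bar\alpha$. There are $T^\star,K>0$ such that the following holds for the switched system whenever $T\le T^\star$.

(i) Exactly one solution $x_s$ is bounded on $\mathbb R$, and $\sup_t\|x_s(t)-\bar x(t)\|\le KT$.

(ii) Every solution satisfies, with $r_0:=\|x(t_0)-x_s(t_0)\|$,

$$
\|x(t)-x_s(t)\|\le K\,r_0\,e^{Kr_0}\,e^{-\alpha(t-t_0)},\qquad t\ge t_0.
$$

(iii) After a finite time, every solution has exactly two switchings per leg and per carrier period.

In particular, the required carrier frequency does not depend on the initial state.

*Proof.* Choose $\tau>0$ so that $K_0e^{-\bar\alpha\tau}\le q/2$, where $q:=e^{-\alpha\tau}$. Work on an arbitrary window $W=[t_0,t_0+\tau]$. The constants below, including those in $O(\cdot)$, depend only on $\tau$, on bounds for the data and on the constants in Assumption 6.1.

Fix $r_1>0$ such that, in the tube $\|x-\bar x(t)\|\le r_1$, the voltages are bounded away from zero and $0<u_p<1$. There the diodes are off, and $u_p$ and $f$ have bounded first and second derivatives in $x$. Along every solution in the tube, $t\mapsto u_p(x(t),t)$ is Lipschitz with a common constant $\Lambda$.

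Assume $\Lambda T\le1$, and call a half-period of $c_p$ a *ramp*. On a ramp, $c_p-u_p$ is strictly monotone, with slope at least $1/T_p$ in modulus. Each complete ramp $I$ spent in the tube therefore contains exactly one switching instant $\theta$, and

$$
\int_Is_p\,dt=|I|\,c_p(\theta)=|I|\,u_p(x(\theta),\theta).\tag{6.2}
$$

*Step 1: one trajectory.* By (6.2), the integral of $s_p-u_p$ over a complete ramp is $O(T_p^2)$. An interval meets at most two incomplete ramps. Hence, while the solution is in the tube,

$$
\int_{t_0}^t\big[s_p-u_p(x(t'),t')\big]\,dt'=O(T),\qquad t\in W.\tag{6.3}
$$

Integration by parts gives $x(t)=x(t_0)+\int_{t_0}^tf(x,t')\,dt'+O(T)$. By Gronwall's inequality, the solution that starts at $\bar x(t_0)$ stays within $K_1T$ of $\bar x$ on $W$, for some constant $K_1$. It does not leave the tube if $K_1T<r_1/2$.

Let $r\le r_1/2$. By (4.1), every solution that starts within $r$ of $\bar x(t_0)$ stays within $r+K_1T$ of $\bar x$ on $W$.

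*Step 2: two trajectories.* Take two such solutions, and set $\delta:=x-x'$ and $\delta_0:=\|\delta(t_0)\|$. By (4.1), $\|\delta\|\le\delta_0$ on $W$. Moreover,

$$
\dot\delta=\Big[A_0+\sum_ps_p'A_p\Big]\delta+\sum_p(s_p-s_p')A_px .\tag{6.4}
$$

When $s_p\ne s_p'$, the carrier lies between the two duty signals, so $|c_p-u_p(x',t)|=O(\delta_0)$. By the slope bound, these instants have measure $O(T_p\delta_0)$ in each complete or incomplete ramp. Thus, for every interval $J\subset W$,

$$
\int_J\|\dot\delta\|\,dt=O\big((|J|+T)\,\delta_0\big).\tag{6.5}
$$

On a complete ramp $I$, the two switching instants satisfy $|\theta-\theta'|=O(T_p\delta_0)$. Using (6.2), then the mean value theorem and (6.5), one finds

$$
\begin{aligned}
\frac1{|I|}\int_I(s_p-s_p')\,dt&=u_p(x(\theta),\theta)-u_p(x'(\theta),\theta)+O(T\delta_0)\\
&=Du_p(\bar x(t))\,\delta(t)+O\big((r+T)\delta_0\big)
\end{aligned}
$$

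for every $t\in I$. On $I$, the state $x$ is within $O(r+T)$ of every value taken there by $\bar x$. Since $\int_I|s_p-s_p'|\,dt=O(|I|\delta_0)$, it follows that

$$
\int_I(s_p-s_p')A_px\,dt=\int_I\big(Du_p(\bar x)\delta\big)A_p\bar x\,dt+O\big(|I|(r+T)\delta_0\big).
$$

Incomplete ramps contribute $O(T\delta_0)$ to either integral.

By (6.3), the function $s_p'-u_p(\bar x,t)$ has a primitive of size $O(r+T)$ on $W$. Integration by parts and (6.5) give

$$
\int_{t_0}^t\big[s_p'-u_p(\bar x,t')\big]A_p\delta\,dt'=O\big((r+T)\delta_0\big).
$$

Inserting these estimates into the integral form of (6.4) yields

$$
\delta(t)=\delta(t_0)+\int_{t_0}^tDf(\bar x,t')\,\delta\,dt'+O\big((r+T)\delta_0\big).
$$

Gronwall's inequality now gives, for some constant $K_2$,

$$
\|\delta(t_0+\tau)-\Phi(t_0+\tau,t_0)\delta(t_0)\|\le K_2(r+T)\delta_0 .
$$

Fix $r$ and then $T^\star$ so small that the earlier restrictions hold, together with

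$$
K_2(r+T^\star)\le q/2,\qquad K_1T^\star\le(1-q)r/4 .
$$

The flow over $W$ is then $q$-Lipschitz on the ball of radius $r$ about $\bar x(t_0)$.

*Step 3: the steady state.* Let $\varrho:=K_1T/(1-q)\le r/4$. By Steps 1 and 2, the flow maps the ball of radius $\varrho$ about $\bar x(t_0)$ into the ball of the same radius about $\bar x(t_0+\tau)$. The solutions that start from $\bar x(-j\tau)$ at times $-j\tau$ therefore converge, as $j\to\infty$, to a solution $x_s$ on $\mathbb R$. It satisfies

$$
\|x_s(t)-\bar x(t)\|\le\varrho+K_1T\le2\varrho\le r/2\qquad\text{for all }t.
$$

*Step 4: arbitrary initial states.* The argument is the one used for weakly contracting systems in [18]. On the segment from $x_s(t_0)$ to $x(t_0)$, take the point $z$ at distance $\min\{r_0,r/2\}$ from $x_s(t_0)$. Apply Step 2 to the pair $x_s(t_0),z$, and (4.1) to the pair $z,x(t_0)$. This gives

$$
\|x(t_0+\tau)-x_s(t_0+\tau)\|\le r_0-(1-q)\min\{r_0,r/2\}.
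$$

After at most $1+2r_0/((1-q)r)$ windows the distance is at most $r/2$. From then on it shrinks by the factor $q$ in each window. Since it never increases, (ii) follows.

Letting $t_0\to-\infty$ in (ii) proves the uniqueness in (i). Finally, every solution eventually remains in the tube, which proves (iii). ∎

**Remark 6.3.** With $\rho_p:=\bar i_p/\bar v_p$, the linearization of (6.1) satisfies

$$
\tfrac12\tfrac d{dt}\|\delta\|^2=-\delta^\top\mathcal R\delta-\sum_p\kappa_p(\delta i_p-\rho_p\,\delta v_p)^2 .\tag{6.6}
$$

Indeed, $\delta^\top MA_p\bar x=-\bar v_p(\delta i_p-\rho_p\delta v_p)$, while $Du_p\,\delta=\kappa_p(\delta i_p-\rho_p\delta v_p)/\bar v_p$. The stability part of Assumption 6.1 is thus automatic when $\mathcal R>0$.

### 6.2 HVDC systems with arbitrary references

Consider (2.2) on a connected graph, with $R_k,G_k\ge0$. Let $E_k(t)$ be a nonzero balanced sinusoid of frequency $\omega_k$. Give the three legs of station $k$ a common gain $\kappa_k$. Let their feedforward be $\frac12\mathbb 1$ plus a balanced sinusoid of the same frequency and phase sequence.

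In orthonormal rotating coordinates, identify $\mathcal P$ with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$. The two sinusoids become constants $E_k\neq0$ and $b_k$. With $Z_k:=R_k+\kappa_k+\mathrm j\,\omega_kL_k$, the station equations in (6.1) become

$$
\begin{aligned}
L_k\tfrac d{dt}i_k&=E_k-Z_ki_k-b_kv_k,\\
C_k\dot v_k&=\langle b_k,i_k\rangle+\kappa_k|i_k|^2/v_k-G_kv_k-(\mathcal Bi_\ell)_k .
\end{aligned}\tag{6.7}
$$

The constants $b_k$ are arbitrary and need not come from a power flow solution. Define

$$
P_k:=\frac{\kappa_k|E_k|^2}{|Z_k|^2}>0,\qquad
I_k:=\Big\langle b_k-\frac{2\kappa_kb_k}{Z_k},\frac{E_k}{Z_k}\Big\rangle,\qquad
\Gamma_k:=G_k+\frac{R_k|b_k|^2}{|Z_k|^2}.
$$

**Proposition 6.4.** In this setting the following holds.

(i) The averaged network has at most one equilibrium with positive voltages. It has one if and only if some $\Gamma_k>0$ or $\sum_kI_k<0$.

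(ii) The Jacobian at this equilibrium is Hurwitz, even if all $R_k$ and $G_k$ vanish. Consequently, Proposition 6.2 applies whenever the modulation is unsaturated, that is,

$$
|b_k+\kappa_k\bar i_k/\bar v_k|<\sqrt{3/8}\qquad\text{for all }k.\tag{6.8}
$$

(iii) Suppose that the network with $R_k=G_k=0$ has an equilibrium satisfying (6.8). Then there is $\varepsilon>0$ such that Proposition 6.2 holds with the same $\alpha>0$, $T^\star$ and $K$ for all $R_k,G_k\in[0,\varepsilon]$.

*Proof.* At an equilibrium, $i_k=(E_k-b_kv_k)/Z_k$ and $\mathcal Bi_\ell=Yv$, where $Y:=\mathcal BR_\ell^{-1}\mathcal B^\top$. Substitution into (6.7) leaves

$$
(Yv)_k=P_k/v_k+I_k-\Gamma_kv_k .\tag{6.9}
$$

The positive solutions are the critical points of the strictly convex function

$$
\tfrac12v^\top Yv+\sum_k\big(\tfrac12\Gamma_kv_k^2-I_kv_k-P_k\log v_k\big),
$$

which tends to infinity at the boundary of the positive orthant. If some $\Gamma_k>0$, its quadratic part is positive definite. If all $\Gamma_k=0$ and $\sum_kI_k<0$, it grows linearly along $\mathbb 1$ and quadratically in the orthogonal directions. In both cases it has a minimum. In the remaining case, the sum of the equations (6.9) has a zero left-hand side and a positive right-hand side. This proves (i).

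For (ii), consider a solution of the linearization along which (6.6) vanishes identically. Then $\delta i_\ell=0$ and $\delta i_k=\rho_k\,\delta v_k$, with $\rho_k:=\bar i_k/\bar v_k$. Each station neither dissipates nor exchanges incremental energy, so $(L_k|\rho_k|^2+C_k)\,\delta v_k^2$ is constant. Hence $\delta v_k$ and $\delta i_k$ are constant. The first equation of (6.7) gives

$$
0=(Z_k\rho_k+b_k)\,\delta v_k=(E_k/\bar v_k)\,\delta v_k ,
$$

and so $\delta=0$. By LaSalle's principle the Jacobian is Hurwitz.

The return to stationary coordinates preserves the energy norm. There the duty signals oscillate about $\frac12$ with amplitude $\sqrt{2/3}\,|b_k+\kappa_k\rho_k|$. Thus (6.8) gives Assumption 6.1.

For (iii), the implicit function theorem shows that the equilibrium depends continuously on $(R_k,G_k)$ near zero. Inequality (6.8) persists, and the nearby Jacobians share a strict quadratic Lyapunov function. The constants in Assumption 6.1, and hence those in Proposition 6.2, can therefore be chosen uniformly. ∎

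**Remark 6.5.** If the references form an assignable equilibrium in the sense of [1], the choice (4.5) makes them the equilibrium of (6.7). Otherwise the steady state is determined by (6.9). Its right-hand side decreases in $v_k$ with slope at least $P_k/v_k^2$ in modulus, so the modulator has a built-in droop that does not rely on losses.

**Remark 6.6.** For an isolated lossless station at zero current, the eigenvalues $z$ of the Jacobian solve

$$
Cz\big[(Lz+\kappa)^2+\omega^2L^2\big]+|b|^2(Lz+\kappa)=0 .
$$

Take $L=40$ mH, $C=20\ \mu$F and a 50 Hz grid, as in [1], together with $|b|=1/2$ and $\kappa=20\ \Omega$. The real parts of the roots are then approximately $-364$ and $-318\ \mathrm s^{-1}$. For comparison, the rate reported in [1] for the zero dynamics of the PI-PBC is about $0.04\ \mathrm s^{-1}$.

## 7. Conclusions and Future Perspectives

The memoryless switching laws that make a converter bridge incrementally passive are exactly the ratio laws. With them, a strictly dissipative network of ideal bridges has a single, globally attractive steady state at every switching frequency, whatever its sources and references. Among regular threshold comparators for a three-phase bridge with small losses, no other law is stable for all sources. For balanced two-level HVDC systems with unsaturated modulation and fast carriers, the convergence rate stays positive as the converter losses vanish.

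Several questions remain. The laws studied here have no integral action and impose no current limits, so outer loops for these purposes need a separate analysis. The classification does not cover modulators with memory, and the bound $T^\star$ has not been made numerically explicit. Finally, the results are analytical, and their validation with non-ideal switches is left for future work.
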